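# Spike-timing-dependent Plasticity Selects the Fastest Feedforward Network in Phase-cohesive Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulations indicate that asymmetric spike-timing-dependent plasticity (STDP) turns a recurrent network of oscillatory neurons into a feedforward network led by its fastest neuron. We prove a form of this statement for noiseless, sinusoidally coupled phase oscillators with additive updates and axonal delays. The network may be any directed graph in which a unique fastest neuron can reach all the others. If the phase differences at the synapses stay within a quarter cycle and do not wind around loops, that neuron becomes the pacemaker, and the firing lags converge to the solution of an eikonal equation. For almost all natural frequencies, this solution determines the final network, which is acyclic. We then show that the hypothesis holds for weak coupling and arbitrary initial weights if the initial phases lie in an arc shorter than a quarter cycle and the detuning and delays are at most a constant times $1/L$. Here $L$ is the depth of a network with a pacemaker or the diameter of a strongly connected network. The constant depends on the model parameters, the maximal in-degree and the arc, but not on the number $n$ of neurons. The order $1/L$ cannot be improved in general. By contrast, reciprocal networks of bounded degree with symmetric weights tolerate a detuning of only $O(1/n)$.

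Keywords: spike-timing-dependent plasticity, entrainment, feedforward networks, maximum principle, eikonal equation

## 1 Introduction

Under asymmetric STDP, a synapse is potentiated (LTP) when its input precedes a postsynaptic spike and depressed (LTD) when the order is reversed (Markram et al., 1997; Bi and Poo, 1998). A single neuron thereby learns to respond earlier to a repeated input (Song et al., 2000; Guyonneau et al., 2005). The outcome in a recurrent network is harder to predict. The weights determine the firing order, the firing order determines the weight changes, and the order can change many times during learning.

Masuda and Kori (2007) examined this problem for phase oscillators driven by a pacemaker. With frozen synapses, the range of frequencies to which a random network can be entrained shrinks exponentially with its depth (Kori and Mikhailov, 2004, 2006). Masuda and Kori found that asymmetric STDP removes backward synapses and makes entrainment far easier, whereas symmetric STDP does not. Their analysis concerned two oscillators, and their evidence for large networks was numerical. Takahashi et al. (2009) observed, also numerically, that the fastest neuron becomes the pacemaker when none is prescribed.

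Related results exist for special networks and reduced models. In all-to-all networks, STDP has a loop-free locked state that runs at the largest natural frequency (Maistrenko et al., 2007). Kozloski and Cecchi (2010) explained the elimination of loops in linear networks. Hsia and Tsai (2024) gave conditions for convergence to the largest natural frequency under the rectified coupling $\max(0,\sin)$, which can be regarded as instantaneous learning. To our knowledge, convergence has not been proved for the spike-based dynamics on general networks. Nor has it been determined which feedforward network is selected or how the benefit of STDP scales with network size.

In the present work, we answer these questions in the cohesive regime, in which the phase difference at each synapse is at most a quarter cycle. Our starting point is that both LTP and LTD accelerate the postsynaptic neuron. LTP strengthens an input that pulls the neuron forward, and LTD weakens one that holds it back. This yields a maximum principle that requires neither averaging nor a balance between LTP and LTD.

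Section 2 defines the model. In section 3, we show that every cohesive solution without winding converges to the earliest possible firing pattern (Theorem 1). In section 4, we prove that weakly coupled networks starting within a quarter cycle remain cohesive, from any initial weights, if the detuning and delays are at most a constant times $1/L$ (Theorem 2). We also treat arbitrarily slow learning and compare with frozen synapses and symmetric STDP. In section 5, we show that the selected network is the shortest-path tree for the delays when that tree is unique and the detuning is sufficiently small. Transients with phase slips are not analyzed.

## 2 Model

We consider neurons $0,\dots,n-1$, with $n\ge2$, and a set $E$ of directed edges without self-loops. Every neuron has at most $K$ incoming edges. The natural frequencies satisfy $\Omega=\omega_0>\omega_i>0$ for $i\ne0$, and every neuron can be reached from neuron 0. We denote by $l_i$ the least number of edges on a path from 0 to $i$. We write
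$$\delta_i=\Omega-\omega_i,\qquad \delta=\max_i\delta_i .$$

Synapse $(j,i)\in E$ has a weight $g_{ji}\in[0,\bar g]$ and a delay $d_{ji}\ge0$. We put $d=\max d_{ji}$ and $D=K\bar g$. The real-valued phases obey
$$\dot\phi_i=\omega_i+\sum_j g_{ji}\sin x_{ji},\qquad x_{ji}(t)=\phi_j(t-d_{ji})-\phi_i(t)-2\pi q_{ji}. \tag{1}$$
The integer $q_{ji}$ is chosen so that $x_{ji}\in(-\pi,\pi]$. Sums over $j$ always run over $(j,i)\in E$. The initial history on $[-d,0]$ is continuously differentiable.

A neuron fires when its phase crosses a multiple of $2\pi$. A spike of $j$ arrives at synapse $(j,i)$ after time $d_{ji}$. The weights are updated as follows, with arbitrary $A^+,A^-,\tau>0$.

- If $i$ fires at time $t$ and $0<x_{ji}(t)<\pi$, then $g_{ji}$ increases by $A^+e^{-(t-t_{pre})/\tau}$, where $t_{pre}$ is the latest arrival time.
- If a spike of $j$ arrives at time $t$ and $-\pi<x_{ji}(t)<0$, then $g_{ji}$ decreases by $A^-e^{-(t-t_{post})/\tau}$, where $t_{post}$ is the latest spike time of $i$.

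The result is clipped to $[0,\bar g]$. Pairs whose earlier event precedes time 0 are ignored. So are pairs more than half a cycle apart, as in the analysis of Masuda and Kori (2007). Weights and velocities are taken to be right-continuous.

We consider only solutions that rotate forward, with $\dot\phi_i\ge v$ for some $v>0$. This is automatic for $t\geq 0$ if $D<\min_i\omega_i$.

We call a solution *cohesive* on a time interval if $|x_{ji}|\le\pi/2$ there for all edges. The integers $q_{ji}$ are then constant. The solution is *unwound* if all $q_{ji}$ can be made zero by adding multiples of $2\pi$ to the phases. In that case we always make this choice.

We define the *learning time* $T$ by
$$P=\frac{2\pi}{v},\qquad a=\min\{\bar g,\ \min(A^+,A^-)e^{-P/4\tau}\},\qquad T=\max\{(\lceil \bar g/a\rceil+1)P,\ 1/\bar g\}. \tag{2}$$
Within a cohesive interval, the rule has three properties.

- **(R1)** Each jump of $g_{ji}$ has the sign of $x_{ji}$.
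- **(R2)** If $x_{ji}\neq0$ throughout $[t-2P,t]$, an update of size at least $a$, before clipping, occurs in $(t-P,t]$.
- **(R3)** If $x_{ji}>0$ throughout $[t-T,t]$, then $g_{ji}(t-)=g_{ji}(t)=\bar g$. If $x_{ji}<0$ throughout, both values are 0.

Property (R1) is part of the definition. The other two hold because every half-open interval of length $P$ contains a postsynaptic spike and an arrival, and paired events are at most $P/4$ apart. Our convergence proofs use no other feature of the learning window.

## 3 Analysis of Cohesive Networks with Asymmetric STDP

### 3.1 Evolution of Instantaneous Frequencies

We introduce the lag $\theta_i=\Omega t-\phi_i$ and the frequency deficit
$$u_i=\dot\theta_i=\delta_i-\sum_j g_{ji}\sin x_{ji}. \tag{3}$$
We write $[x]_+=\max(x,0)$ and begin with an elementary minimum principle.

**Lemma 1.** *Let the functions $z_i$ be bounded on $[s-d,s']$ and nonnegative on $[s-d,s]$. On $[s,s']$, let them be right-continuous and piecewise Lipschitz, with only upward jumps, and suppose that almost everywhere*
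$$\dot z_i(t)\ge-\bar g\sum_j\,[z_i(t)-z_j(t-d_{ji})]_+ . \tag{4}$$
*Then $z_i\ge0$ and $e^{Dt}z_i(t)$ is nondecreasing on $[s,s']$.*

*Proof.* Let $Z(t)$ be the supremum of $[-z_i(t')]_+$ over all $i$ and $t'\le t$. Wherever $z_i<0$, inequality (4) gives $\dot z_i\ge-DZ$. Because the jumps are upward, $Z(t)\le D\int_s^tZ$, and Gronwall's inequality yields $Z=0$. Inequality (4) now gives $\dot z_i\ge-Dz_i$. ∎

For frozen weights, it is standard that the frequencies of cohesive oscillators obey a consensus equation (see Dörfler and Bullo, 2014). STDP adds to this equation a source of one sign.

**Lemma 2.** *Suppose that the solution is cohesive on $[s,s']$ and that $u_j\le U$ on $[s-d,s]$ for all $j$. Then, for all $i$ and $s\le t'\le t\le s'$,*
$$0\le U-u_i(t')\le e^{D(t-t')}\,(U-u_i(t)). \tag{5}$$

*Proof.* Put $z_i=U-u_i$. Since $\dot x_{ji}=u_i(t)-u_j(t-d_{ji})$, between updates we have
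$$\dot z_i=\sum_j g_{ji}\cos x_{ji}\,\big(z_j(t-d_{ji})-z_i(t)\big).$$
The coefficients lie in $[0,\bar g]$, so (4) holds. An update changes $z_i$ by $\Delta g_{ji}\sin x_{ji}$, which is nonnegative by (R1). Lemma 1 applies. ∎

### 3.2 The Earliest Firing Pattern

Let $\Gamma(x)=0$ for $x\le0$, $\Gamma(x)=\sin x$ for $0\le x\le\pi/2$, and $\Gamma(x)=1+x-\pi/2$ for $x\ge\pi/2$. This function is nondecreasing and 1-Lipschitz, and it is strictly increasing on $[0,\infty)$. It satisfies
$$\max_{0\le g\le\bar g}g\sin x=\bar g\,\Gamma(x)\qquad(|x|\le\pi/2). \tag{6}$$
Define $\eta>0$ by $\Gamma(\eta)=\delta/\bar g$. Thus $\eta=\arcsin(\delta/\bar g)$ when $\delta\le\bar g$.

Consider the equations
$$\theta_0=0,\qquad H_i(\theta):=\bar g\sum_j\Gamma(\theta_i-\theta_j-\Omega d_{ji})=\delta_i\quad(i\ne0). \tag{7}$$
With $[x]_+$ in place of $\Gamma$ and without delays, this is the graph $p$-eikonal equation with $p=1$ (Calder and Ettehad, 2022). The next lemma adapts the usual comparison and Perron arguments for such equations.

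**Lemma 3.** *If $\theta_0=\theta'_0=0$ and $H_i(\theta)\le\delta_i\le H_i(\theta')$ for all $i\ne0$, then $\theta\le\theta'$ componentwise. Equation (7) has a unique solution $\theta^*$, and $\theta^*\ge0$.*

*Proof.* Among the maximizers of $\theta_i-\theta'_i$, choose $i$ with the smallest $\theta'_i$. Suppose that $i\ne0$. Each term of $H_i(\theta)$ is at least the corresponding term of $H_i(\theta')$, so all corresponding terms are equal. Since $\delta_i>0$, some input $j$ has $\theta_i'-\theta_j'-\Omega d_{ji}>0$. Strict monotonicity of $\Gamma$ shows that $j$ is also a maximizer. As $\theta_j'<\theta_i'$, this contradicts the choice of $i$. Hence $i=0$, which proves comparison and uniqueness.

For existence, consider all $\theta$ with $\theta_0=0$ and $H_i(\theta)\le\delta_i$ for $i\neq0$. This set contains 0. By comparison, it is bounded above by the vector with components $(\eta+\Omega d)l_i$. Its componentwise supremum belongs to the set, because $H_i$ is continuous and is nonincreasing in $\theta_j$ for $j\ne i$. If the inequality for some $i$ were strict at the supremum, we could increase $\theta_i$ without leaving the set. Therefore the supremum solves (7). ∎

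We put
$$y^*_{ji}=\theta^*_i-\theta^*_j-\Omega d_{ji},\qquad E^*=\{(j,i)\in E:\ y^*_{ji}>0\}.$$
Equation (7) and $\theta^*\ge0$ imply $y^*_{ji}\le\eta$.

The lags $\theta^*$ increase strictly along $E^*$, and every neuron other than 0 has an incoming edge in $E^*$. Hence $E^*$ is an acyclic network in which neuron 0 reaches all the others. All edges into neuron 0 have $y^*_{j0}<0$.

An edge with $y^*_{ji}=0$ is called a *tie*. For fixed $\Omega$ and delays, ties are absent for almost all $(\delta_1,\dots,\delta_{n-1})$. Indeed, the exceptional vectors lie in the image of finitely many hyperplanes under the Lipschitz map $H:\mathbb R^{n-1}\to\mathbb R^{n-1}$.

### 3.3 Formation of Feedforward Networks

A *locked state* of frequency $f$ is a solution $\phi_i=ft-\beta_i$ of (1) with frozen weights in $[0,\bar g]$.

**Theorem 1.** *Suppose that a solution is cohesive for all sufficiently large $t$.*

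*(a) All $\dot\phi_i$ converge to a common limit $f$. This is the largest frequency of a cohesive locked state with the same integers $q_{ji}$, over all choices of weights.*

*(b) If the solution is also unwound, then $f=\Omega$ and $\phi_0-\phi_i\to\theta^*_i$ for all $i$. After a finite time,*
$$g_{ji}=\bar g\ \text{ if } y^*_{ji}>0,\qquad g_{ji}=0\ \text{ if } y^*_{ji}<0. \tag{8}$$
*In particular, neuron 0 loses all its inputs, and the final network is exactly $E^*$ if there are no ties. Every cohesive unwound locked state of frequency $\Omega$ has $\beta_i-\beta_0\ge\theta^*_i$ for all $i$.*

*Proof.* Put $w=\limsup_{t\to\infty}\max_iu_i(t)$ and $f=\Omega-w$.

A *limit trajectory* is a locally uniform limit $\Theta:\mathbb R\to\mathbb R^n$ of $\theta(t_k+\cdot)-b_k$, where $t_k\to\infty$ and the scalar $b_k$ is subtracted from every component. The function $\theta$ is Lipschitz. The differences $\theta_i-\theta_j$ are bounded, by cohesion and connectivity. Thus every sequence $t_k\to\infty$ has a subsequence that yields a limit trajectory, with $b_k=\theta_0(t_k)$.

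The set of limit trajectories is closed under time shifts, addition of scalars, and locally uniform limits. On each limit trajectory, every $\Theta_i(t)-wt$ is nonincreasing. We call $\beta\in\mathbb R^n$ a *profile* if $\beta+wt$ is a limit trajectory. By the closure properties, if $\Theta(t)-wt$ converges as $t\to-\infty$, its limit is a profile.

*Step 1: a profile exists.* Choose $i$ and $t_k\to\infty$ with $u_i(t_k)\to w$. For every $\epsilon>0$, Lemma 2 applies at large times with $U=w+\epsilon$. By (5), $u_i(t_k+t)\to w$ locally uniformly on $t\le0$. On a corresponding limit trajectory, $\Theta_i(t)-wt$ is therefore constant for $t\le0$. The other components of $\Theta(t)-wt$ are monotone and stay within a bounded distance of this one. Hence they converge as $t\to-\infty$.

*Step 2: the equation for a profile.* Let $\beta$ be a profile obtained along $t_k$. Then $x_{ji}(t_k+\cdot)$ converges locally uniformly to the constant
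$$y_{ji}=\beta_i-\beta_j-fd_{ji}-2\pi q_{ji}.$$
It follows that $g_{ji}\sin x_{ji}\to\bar g\,\Gamma(y_{ji})$ locally uniformly. This is a consequence of (R3) if $y_{ji}\ne0$ and of the boundedness of the weights if $y_{ji}=0$. Thus $\dot\phi_i(t_k+\cdot)$ converges locally uniformly to a constant, and integration shows that the constant is $f$. We obtain
$$f=\omega_i+\bar g\sum_j\Gamma(y_{ji})\qquad(0\le i\le n-1). \tag{9}$$

*Step 3: every limit trajectory comes from a profile.* Let $\beta$ be any profile and $b$ a scalar, and put $z_i=\theta_i-\beta_i-wt-b$. Then $x_{ji}=y_{ji}+z_i(t)-z_j(t-d_{ji})$. By (6) and (9),
$$\dot z_i=f-\dot\phi_i\ \ge\ \bar g\sum_j\big(\Gamma(y_{ji})-\Gamma(x_{ji})\big)\ \ge\ -\bar g\sum_j[z_i(t)-z_j(t-d_{ji})]_+ .$$
Since $b$ is arbitrary, Lemma 1 shows that the minimum of the $z_i$ over $[t-d,t]$ is nondecreasing at large times. Passing to any limit trajectory $\Theta$, we find that
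$$\mu_\beta(t)=\min_i\ \min_{t-d\le t'\le t}\big(\Theta_i(t')-\beta_i-wt'\big)$$
is nondecreasing on $\mathbb R$.

With the profile of Step 1, this bounds $\mu_\beta$ from above on $t\le0$. Because $\Theta$ is Lipschitz and its components have bounded differences, every $\Theta_i(t)-wt$ is bounded above there. Hence $\Theta(t)-wt$ tends to a profile $\beta^-$ as $t\to-\infty$, and $\Theta(t)-wt\le\beta^-$ for all $t$.

Now use the profile $\beta^-$. The function $\mu_{\beta^-}$ is nondecreasing and tends to 0 at $-\infty$. Thus $\Theta(t)-wt\ge\beta^-$ as well, and $\Theta(t)=\beta^-+wt$.

*Step 4: identification of the limit.* Steps 2 and 3 show that $\dot\phi_i\to f$. By (6) and (9), a profile defines a cohesive locked state of frequency $f$. Any cohesive locked state $f't-\beta_i'$ with the same $q_{ji}$ satisfies
$$f'\le\omega_i+\bar g\sum_j\Gamma(\beta_i'-\beta_j'-f'd_{ji}-2\pi q_{ji}). \tag{10}$$
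Suppose that $f'>f$. At an index minimizing $\beta_i'-\beta_i$, the right-hand side of (10) is at most that of (9), which is a contradiction. This proves (a).

Let all $q_{ji}$ vanish. Equation (9) for $i=0$ gives $f\ge\Omega$. At an index minimizing $\beta_i$, all $y_{ji}\le0$, so $f=\omega_i\le\Omega$. Hence $f=\Omega$, and Lemma 3 shows that every profile satisfies $\beta_i-\beta_0=\theta_i^*$. It follows that $\phi_0-\phi_i\to\theta_i^*$ and $x_{ji}\to y^*_{ji}$. Property (R3) gives (8). The last assertion follows from (10) and Lemma 3. ∎

Equation (7) contains neither the initial weights nor $A^\pm$ and $\tau$. It also accounts for the layered firing reported by Masuda and Kori (2007). Suppose that $d=0$, that $\delta_i=\delta$ for $i\ne0$, and that each neuron with $1\le l_i\le R$ has exactly one input at distance $l_i-1$. Comparison with the vectors $\eta\min(l_i,R)$ and $\eta l_i$ gives $\theta_i^*=\eta l_i$ for $l_i\le R$.

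Uniqueness of the final network can fail beyond a quarter cycle. Take the edges $(0,1),(1,2),(2,3),(0,3)$ without delays, and let
$$\delta_1=\delta_2=\bar g\sin0.9,\qquad \delta_3=\bar g(\sin1.81+\sin0.01)<\bar g.$$
The lags $(0,0.9,1.8,1.81)$, with all four weights equal to $\bar g$, are stationary under STDP. They are stable because $\cos1.81+\cos0.01>0$. However, $\theta_3^*=\arcsin(\delta_3/\bar g)<1.8$, so $E^*$ does not contain $(2,3)$.

## 4 Entrainment of Large Networks

So far, we have assumed cohesion. We now derive it from conditions on the initial state. The initial weights need not support entrainment at all, so we must show that rewiring outpaces the growth of the lags.

### 4.1 Initial Setup

We treat two kinds of networks.

- *Prescribed pacemaker.* Neuron 0 has no incoming edges, and $L=\max_il_i$.
- *Emergent pacemaker.* The network is strongly connected, and $L$ is the largest directed distance between two neurons.

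Throughout this section we assume weak coupling and detuning, $D\le\Omega/4$ and $\delta\le\Omega/4$. We also assume that the initial history has speeds in $[\Omega/2,2\Omega]$. The speeds then stay in this range. We take $v=\Omega/2$ in (2), so that $DP\le\pi$.

Let $M=\max_i\theta_i$ and $m=\min_i\theta_i$, and let $S=M-m$ be the spread of the phases. Put $\xi=2\Omega d$. As long as $S+\xi\le\pi/2$, the solution is cohesive and unwound, with
$$\theta_i-\theta_j-\xi\le x_{ji}\le\theta_i-\theta_j. \tag{11}$$
Evaluating (3) at the extreme neurons then gives, almost everywhere,
$$\dot m\ge0,\qquad \dot M\le\delta+D\xi. \tag{12}$$

### 4.2 Asymmetric Learning Window

**Theorem 2.** *For each $\alpha\in[0,\pi/2)$ there is a constant $c>0$, depending only on $\alpha$, with the following property. In the setting of section 4.1, suppose that $S(0)\le\alpha$ and*
$$\delta+2D\Omega d\le\frac{c}{KT\,\big(L+\log (DT)\big)}. \tag{13}$$
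*Then, for arbitrary initial weights in $[0,\bar g]$, the solution is cohesive and unwound for all $t\ge0$. Consequently, all conclusions of Theorem 1(b) hold.*

The proof has two parts. First, LTD reduces any frequency deficit that exceeds $2\delta$, at a rate independent of $n$.

**Lemma 4.** *Let $2\delta\le U\le2D$ and $d\le P$. There is a time $t_1\le CKT(1+\log(2D/U))$, where $C$ is an absolute constant, such that any solution cohesive on $[0,t_1]$ has $u_i\le U$ on $[t_1-d,t_1]$ for all $i$.*

*Proof.* Put $\rho=a/(16\pi D)\le1/(16\pi)$ and $\kappa=e^{-2\pi}\rho$. Suppose that all $u_j\le W$ from time $s-d$ onward, where $s\geq d$ and $W\ge2\delta$. We claim that all $u_i\le(1-\kappa)W$ from time $s+2P$ onward, as long as the solution is cohesive.

Assume instead that $u_i(t)>(1-\kappa)W$ for some $t\ge s+2P$. By (5) and $DP\le\pi$,
$$(1-\rho)W\le u_i\le W\quad\text{on }[t-2P,t]. \tag{14}$$
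Since $u_i(t)-\delta_i\ge W/4$, equation (3) provides an input $j$ with $g_{ji}(t)>0$ and $x_{ji}(t)\le-W/(4D)$. By (14), $\dot x_{ji}\ge-\rho W$ on $[t-2P,t]$. As $2P\rho\le1/(8D)$, we obtain $x_{ji}\le-W/(8D)$ throughout this interval.

By (R2), the synapse is depressed during $(t-P,t]$. This update is not clipped, because the weight is nonincreasing on the interval and is still positive at time $t$. It therefore lowers $u_i$ by at least
$$a\cdot\frac2\pi\cdot\frac{W}{8D}=4\rho W.$$
Simultaneous updates can only lower $u_i$ further. This contradicts (14) and proves the claim.

We have $u_j\le\delta+D\le2D$ for $t\ge0$, so we may start with $s=d$ and $W=2D$. Each application of the claim advances $s$ by $2P+d\le3P$. At most $1+\kappa^{-1}\log(2D/U)$ applications are needed. Finally, $P/\kappa\le16\pi e^{2\pi}KT$. ∎

Second, once the frequency deficit is small, the spread stays bounded forever.

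**Lemma 5.** *Let $0<\sigma\le\pi/8$ and $\max(\xi,\delta/\bar g)\le\sigma/(20L)$. Suppose that, at some time $t_1\geq0$,*
$$S(t_1)\le\frac\pi2-3\sigma,\qquad u_i\le U:=\frac{\sigma^2}{160KTL}\ \text{ on }[t_1-d,t_1]\text{ for all }i.$$
*Then $S(t)<\pi/2-\sigma$ for all $t\ge t_1$.*

*Proof.* Suppose that $S$ first reaches $\pi/2-\sigma$ at a time $t^*>t_1$. On $[t_1,t^*]$, relations (11) and (12) hold, and $u_i\le U$ by Lemma 2. Put
$$h=\frac{\sigma}{2L},\qquad V=\frac{h}{20KT},\qquad t_2=\frac{2}{U+V}.$$
Then
$$U=\frac{\sigma V}4,\qquad Ut_2\le\frac\sigma2,\qquad (U+V)T\le\frac{h}{10K},\qquad \xi\le\frac h{10},\qquad\delta\le\frac{\bar gh}{10}.$$

Let $[s,s+t_2]\subset[t_1,t^*]$. Let $r$ be a neuron from which every neuron $i$ has directed distance $l(r,i)\le L$. We claim that
$$M(s+t_2)\le\theta_r(s)+\sigma. \tag{15}$$
To prove this, we compare the lags on $[s,s+t_2]$ with the descending barriers
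$$B_i(t)=\theta_r(s)+2+h\,l(r,i)-V(t-s).$$
The bound $u_r\le U$ gives $\theta_r\le B_r$ on the whole interval. Since $S(s)\le\pi/2$ and $(U+V)T<2-\pi/2$, no lag reaches its barrier by time $s+T$.

Suppose that a lag other than $\theta_r$ reaches its barrier. Let $t>s+T$ be the first such time, with $\theta_i(t)=B_i(t)$. Then $u_i(t-)\ge-V$. For $t'\in[t-T,t]$, the bound $u_i\leq U$ and the barrier give
$$\theta_i(t)-UT\le\theta_i(t')\le\theta_i(t)+VT. \tag{16}$$

Choose an input $p$ of $i$ with $l(r,p)=l(r,i)-1$. Its barrier gives $\theta_p(t')\le\theta_i(t)+VT-h$. By (11) and (16),
$$x_{pi}(t')\ge h-(U+V)T-\xi\ge0.8h.$$
Thus $g_{pi}(t-)=\bar g$ by (R3).

For any input $j$, inequality (16) and $u_j\le U$ give
$$x_{ji}(t')\le x_{ji}(t)+(U+V)T.$$
By (R3), $g_{ji}(t-)=0$ unless $x_{ji}(t)\ge-h/(10K)$. In other words, every input that could hold neuron $i$ back appreciably has already been pruned.

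Substitution in (3) yields
$$u_i(t-)\le\frac{\bar gh}{10}+\frac{Dh}{10K}-\frac2\pi\cdot0.8\,\bar gh<-0.3\,\bar gh<-V,$$
where the last inequality uses $\bar gT\ge1$. This is a contradiction. Hence all the barriers hold, and $M(s+t_2)\le\theta_r(s)+Ut_2+hL$. This proves (15).

We apply (15) successively at the times $s_k=t_1+kt_2$.

- With a prescribed pacemaker, take $r=0$. Since $\theta_0$ is constant, $M(s_k)\le M(t_1)+\sigma$, while $m(s_k)\ge m(t_1)$.
- In a strongly connected network, take for $r$ a neuron with the least lag at time $s_{k-1}$. Since $m$ is nondecreasing, $S(s_k)\le\sigma$ for $k\ge1$.

In both cases, $S(s_k)\le S(t_1)+\sigma$ whenever $s_k\le t^*$. Between the last such $s_k$ and $t^*$, the spread grows by at most $Ut_2\le\sigma/2$. Thus $S(t^*)\le\pi/2-3\sigma/2$, contrary to the definition of $t^*$. ∎

*Proof of Theorem 2.* Put $\sigma=(\pi/2-\alpha)/4$ and take $U$ from Lemma 5. Since $\bar gT\ge1$, we have $U\le2D$ and $K\le DT$. For sufficiently small $c$, condition (13) implies
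$$2\delta\le U,\qquad \max(\xi,\delta/\bar g)\le(\delta+D\xi)T\le\frac{\sigma}{20L}.$$
In particular, $d\le P$.

Take $t_1$ from Lemma 4. Because $2D/U\le320(DT)^2L/\sigma^2$, we have
$$t_1\le C'KT\big(L+\log (DT)\big),$$
where $C'$ depends only on $\alpha$. Decreasing $c$ if necessary, we obtain $(\delta+D\xi)t_1\le\sigma$. By (12) and continuity, $S\le\alpha+\sigma=\pi/2-3\sigma$ on $[0,t_1]$. Lemma 4 now supplies the remaining hypothesis of Lemma 5. Hence $S+\xi<\pi/2$ at all times. ∎

The order $1/L$ cannot be improved in general. Consider the chain $0\to1\to\dots\to L$, with $L\ge4$, together with the edge $(L,1)$. Let $d=0$ and $\delta_i=\delta$ for $i\neq0$, so that $\theta_i^*=i\eta$. Choose
$$\delta=\bar g\sin\frac{3\pi}{2(L-1)}.$$
If the lags converged to $\theta^*$, then $x_{L1}$ would converge to $-3\pi/2+2\pi=\pi/2$. The backward synapse would be potentiated instead of pruned. Thus no solution satisfies the conclusions of Theorem 1(b).

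### 4.3 Arbitrarily Slow Learning

Theorem 2 holds at every learning rate, but its range of detuning narrows as $T$ grows. This dependence disappears if the network is initially entrained or if the pacemaker speeds up gradually.

**Theorem 3.** *In the setting of section 4.1, let the pacemaker be prescribed, and let $A^\pm,\tau>0$ be arbitrary.*

*(a) If the network starts in a locked state of frequency $\Omega$ with $S(0)+\xi<\pi/2$, then every lag is nonincreasing in time, and the conclusions of Theorem 1(b) hold.*

*(b) Let $d=0$, $\omega_i=\omega\ge4D$ for $i\ne0$, and $S(0)<\pi/2$. For any initial weights and any*
$$0<\delta\le\frac{\bar g}{120L},$$
*the pacemaker frequency can be raised in finitely many steps, from slightly above $\omega$ to $\omega+\delta$, so that the conclusions of Theorem 1(b) hold at the final frequency.*

*Proof.* For (a), Lemma 2 with $U=0$ shows that the lags are nonincreasing while the solution is cohesive. By (12), $S$ is then nonincreasing too, so cohesion is never lost.

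For (b), note that $T$ is nonincreasing in $\Omega$. Let $U_0$ be the value of $U$ in Lemma 5 for $\sigma=1/6$, with $T$ evaluated at $\Omega=\omega$. Begin with a detuning small enough for Theorem 2. By Theorem 1, $u_i\to0$ and $S\to\max_i\theta^*_i\le L\eta<1$.

Wait until $S\le1$ and all $u_i\le U_0/2$, and then raise $\Omega$ by at most $U_0/2$. This leaves $S$ unchanged and keeps all $u_i\le U_0$. Lemma 5 and Theorem 1 apply again. Finitely many repetitions reach $\omega+\delta$. ∎

### 4.4 Frozen Synapses and Symmetric Learning Window

For comparison, we give two simple bounds. The second is a version of the layer estimate of Kori and Mikhailov (2004).

**Proposition 1.** *Let the pacemaker be prescribed, with $k_0$ outgoing edges. Let $d=0$ and $\delta_i=\delta$ for $i\ne0$.*

*(a) Suppose that the edges among the other neurons are reciprocal and that $g_{ij}(t)=g_{ji}(t)$ on these edges at all times. Then all mean frequencies can equal $\Omega$ only if $\delta\le k_0\bar g/(n-1)$.*

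*(b) Suppose that all weights are frozen at $g>0$, and let $1\leq R<L$. Suppose that each neuron with $1\le l_i\le R$ has exactly one input at distance $l_i-1$ and at least $b\ge1$ inputs at distances greater than $l_i$. Then a cohesive unwound locked state exists only if $\delta\le g\,b^{1-R}$.*

*Proof.* For (a), we sum (3) over $i\ne0$. The reciprocal terms cancel, leaving $\sum_{i\neq0} u_i\ge(n-1)\delta-k_0\bar g$.

For (b), put $m_l=\min\{\theta_i:l_i\ge l\}$ and $s_l=\sin\min\{m_l-m_{l-1},\pi/2\}\ge0$. For $1\le l\le R$, take a neuron $i$ attaining $m_l$. Its locking equation is
$$\delta/g=\sum_j\sin(\theta_i-\theta_j).$$
Some input therefore has a smaller lag, which forces $l_i=l$. The input at distance $l-1$ contributes at most $s_l$, each deeper input at most $-s_{l+1}$, and the others at most 0. Hence $s_l\ge\delta/g+bs_{l+1}$, and $1\ge s_1\ge b^{R-1}\delta/g$. ∎

Part (a) covers symmetric STDP started from symmetric weights, because each spike pair then changes the two directions equally. It holds for all initial phases and after any schedule of pacemaker frequencies.

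As an example, take a binary tree of depth $L$ with the pacemaker at the root and all other edges reciprocal. Keep $\Omega$, the synaptic parameters and the initial arc fixed. Frozen symmetric weights and symmetric STDP permit a detuning of at most $\bar g/(2^L-1)$, which is of order $1/n$. By Theorem 2, asymmetric STDP permits a detuning of order $1/L$, that is, $1/\log n$.

## 5 Networks with Transmission Delays

When the delays dominate the detuning, the network $E^*$ has a simple description. Suppose that all delays are positive and that each neuron $i$ has a unique path from neuron 0 of least total delay $\ell_i$. These paths form the shortest-path tree. Let $N$ be the largest number of edges on one of them.

Let $\gamma$ be the minimum of $\ell_j+d_{ji}-\ell_i$ over the edges outside the tree, with $\gamma=\infty$ if there are none. Uniqueness of the paths implies $\gamma>0$.

**Corollary 1.** *Suppose in addition that $N\eta<\Omega\gamma$. For every solution that is eventually cohesive and unwound, the weights after a finite time equal $\bar g$ on the shortest-path tree and 0 elsewhere. This applies in particular under the hypotheses of Theorem 2.*

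*Proof.* We have $H_i(\Omega\ell)=0$, so Lemma 3 gives $\theta_i^*\ge\Omega\ell_i$. Summing $y^*_{ji}\le\eta$ along the tree gives $\theta^*_i\le\Omega\ell_i+N\eta$. Every edge outside the tree therefore has $y^*_{ji}\le N\eta-\Omega\gamma<0$. Each neuron other than 0 has an incoming edge in $E^*$, which must be its tree edge. The claim follows from (8). ∎

Ponulak and Hopfield (2013) used STDP and waves launched from a chosen site to plan paths in simulations. In Corollary 1, the site need not be chosen. The same local rule selects the fastest neuron as the root and constructs its shortest-path tree exactly.

## 6 Discussion

We have shown that, in the cohesive regime, asymmetric STDP solves a global optimization problem. It maximizes the common frequency. In the absence of winding, it also minimizes all firing lags simultaneously, and the feedforward structure is a consequence of this optimality. Synapses at ties, which occur naturally among identical oscillators, are left undetermined by Theorem 1.

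By (6), equation (7) is a Bellman equation in which the weights are the controls. STDP thus resembles policy improvement in dynamic programming (Howard, 1960). In that algorithm, each policy is fully evaluated before it is improved. Here the phases need not have relaxed, and the current weights need not admit any locked state. Lemma 2 provides the monotonicity that remains in this situation.

Property (R1) is central to the argument. Symmetric learning windows violate it, as do rules that conserve the total input weight. Under the latter, Picallo and Riecke (2011) found locking near the frequency of a neuron other than the fastest.

Our results do not cover everything seen in simulations. Masuda and Kori (2007) and Takahashi et al. (2009) started their large networks from uniformly random phases and used $\delta T\gg1$, so that phase slips can precede entrainment. Theorem 1 determines the outcome of such a run in our model if it eventually becomes cohesive and unwound. We have not proved that it does, and we do not derive the numerical thresholds in those studies. Noise, remote spike pairs, and dendritic delays that shift the learning window relative to the coupling also lie outside the present proofs.

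## References

Bi G, Poo M (1998) Synaptic modifications in cultured hippocampal neurons: dependence on spike timing, synaptic strength, and postsynaptic cell type. *J. Neurosci.* 18:10464–10472.

Calder J, Ettehad M (2022) Hamilton-Jacobi equations on graphs with applications to semi-supervised learning and data depth. arXiv:2202.08789.

Dörfler F, Bullo F (2014) Synchronization in complex networks of phase oscillators: a survey. *Automatica* 50:1539–1564.

Guyonneau R, VanRullen R, Thorpe SJ (2005) Neurons tune to the earliest spikes through STDP. *Neural Comput.* 17:859–879.

Howard RA (1960) Dynamic Programming and Markov Processes. MIT Press, Cambridge, MA.

Hsia C-H, Tsai C-E (2024) On the synchronization analysis of a strong competition Kuramoto model. arXiv:2404.01000.

Kori H, Mikhailov AS (2004) Entrainment of randomly coupled oscillator networks by a pacemaker. *Phys. Rev. Lett.* 93:254101.

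Kori H, Mikhailov AS (2006) Strong effects of network architecture in the entrainment of coupled oscillator systems. *Phys. Rev. E* 74:066115.

Kozloski J, Cecchi GA (2010) A theory of loop formation and elimination by spike timing-dependent plasticity. *Front. Neural Circuits* 4:7.

Maistrenko YL, Lysyansky B, Hauptmann C, Burylko O, Tass PA (2007) Multistability in the Kuramoto model with synaptic plasticity. *Phys. Rev. E* 75:066207.

Markram H, Lübke J, Frotscher M, Sakmann B (1997) Regulation of synaptic efficacy by coincidence of postsynaptic APs and EPSPs. *Science* 275:213–215.

Masuda N, Kori H (2007) Formation of feedforward networks and frequency synchrony by spike-timing-dependent plasticity. *J. Comput. Neurosci.* 22:327–345. arXiv:1207.2816.

Picallo CB, Riecke H (2011) Adaptive oscillator networks with conserved overall coupling: sequential firing and near-synchronized states. *Phys. Rev. E* 83:036206.

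Ponulak F, Hopfield JJ (2013) Rapid, parallel path planning by propagating wavefronts of spiking neural activity. *Front. Comput. Neurosci.* 7:98.

Song S, Miller KD, Abbott LF (2000) Competitive Hebbian learning through spike-timing-dependent synaptic plasticity. *Nat. Neurosci.* 3:919–926.

Takahashi YK, Kori H, Masuda N (2009) Self-organization of feedforward structure and entrainment in excitatory neural networks with spike-timing-dependent plasticity. *Phys. Rev. E* 79:051904.
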